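# The Sample Complexity of Exploration under Dirichlet and Clustering Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how efficiently an agent can explore when its environment is drawn from a Dirichlet prior, with or without the Chinese restaurant clustering of states that Asmuth et al. (2009) paired with **BOSS**. With $S$ states, $A$ actions, about $C$ unknown clusters and a fixed number of outcomes, the optimal number of steps that are not $\epsilon$-optimal is, over a wide range of parameters,
$$S/\epsilon+\sqrt{SCA}/\epsilon^{3/2}.$$
A new merging algorithm attains this bound up to logarithms and a polynomial in the horizon. We construct environments in which no algorithm can improve on it by a factor $\epsilon^{-\nu}$, for any $\nu>0$ and any discount close enough to one. In particular, the accuracy exponent under an uninformative Dirichlet prior is $3/2$, strictly below the minimax exponent $2$.

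## 1 INTRODUCTION

A prior over environments is useful to the extent that it shortens exploration. The usual measure of exploration is the number of steps on which the agent's policy is more than $\epsilon$ from optimal (Kakade, 2003). Existing guarantees can be sorted into *worst-case*, *generic Bayesian*, and *prior-specific* ones.

Worst-case guarantees hold in every Markov decision process (MDP). For a fixed discount and small $\epsilon$, the optimal rate is $SA/\epsilon^2$ up to logarithms (Lattimore & Hutter, 2012; Zhang et al., 2021). Shared structure can reduce the factor $SA$ (Leffler et al., 2007; Asadi et al., 2019; Lee et al., 2023), but these results do not improve the dependence on accuracy.

Generic Bayesian guarantees apply to arbitrary priors. Asmuth et al. (2009) bound the sample complexity of **BOSS** by the time the posterior takes to concentrate, which gives order $\epsilon^{-3}$ for a Dirichlet prior. They also show experimentally that a clustering prior speeds learning, and expect the gain to grow with the amount of sharing. Posterior sampling has since been shown to be minimax optimal (Goo & Hong, 2026). A bound that is uniform over priors cannot beat the minimax rate, however.

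Prior-specific guarantees can beat it. In bandits, a smooth prior makes near-ties rare, so the Bayes regret is polylogarithmic (Lai, 1987; Atsidakou et al., 2023). This suggests a sample complexity of order $1/\epsilon$ in MDPs. We know of no earlier tight bound for either the Dirichlet or the clustering prior.

This paper shows that the exponent is neither $1$ nor $2$. We give an algorithm (Section 2) whose accuracy exponent is $3/2$ (Section 3). We then show that an MDP can use its own maximizations to manufacture near-ties, and that these ties force the same exponent on every algorithm (Section 4). Together, the bounds determine how much clustering can save (Section 5).

Our results concern sample complexity only. The algorithm uses exact posterior computations, and we do not optimize its dependence on the horizon or the confidence level. The lower bound lets the known part of the dynamics be random and depend on the action, which is more general than the example domains of Asmuth et al.

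## 2 MOAT: MERGED OPTIMAL ACTIONS WITH TILTS

### 2.1 THE SETTING

There are $S$ states, $A\ge2$ actions and $N\ge2$ outcomes. The discount is $\gamma$, and $H=1/(1-\gamma)$. The agent knows a *layout*, which consists of a start state, rewards $r(x)\in[0,1]$ for pairs $x=(s,a)$, and a next-state distribution $J(\cdot|x,o)$ for each outcome $o$. The unknown model $m=(\kappa,\theta)$ is drawn as
$$\kappa\sim\mathrm{CRP}(\alpha),\qquad \theta^{c,a}\sim\mathrm{Dirichlet}(\eta)\ \text{ independently for each cluster } c\text{ and action }a.$$
We call each vector $\theta^{c,a}$ a *parameter*. On playing $x=(s,a)$, the agent observes $o\sim\theta^{\kappa(s),a}$ and moves according to $J(\cdot|x,o)$. Write $T_m(x)$ for the resulting next-state distribution.

The positive integer pseudo-counts $\eta\in\mathbb N^N$ are fixed, and constants may depend on them. The case $\alpha=\infty$ gives every pair an independent Dirichlet prior. Put
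$$C=\min\{S,1+\alpha\},\qquad P=CA.$$
Up to logarithms, these are the numbers of clusters and of parameters.

Let $\pi_m$ be an optimal policy of $m$, with ties broken by a fixed rule, and let $g_m(s,a)=V_m^*(s)-Q_m^*(s,a)$. In the true model $m^*$, the value of an algorithm $\mathcal A$ given its history, including its past random choices, satisfies
$$V^*(s_t)-V^{\mathcal A_t}(s_t)=\mathbb E\Big[\sum_{j\ge0}\gamma^jg_{m^*}(x_{t+j})\ \Big|\ \text{history},m^*\Big].\tag{1}$$
Step $t$ is a *mistake* if this quantity exceeds $\epsilon$. As in the analysis of **BOSS**, probabilities include the draw of $m^*$.

To *tilt* a parameter $\theta$ by $y$ at outcome $o$ is to multiply $\theta_o$ by $e^y$ and renormalize. This adds $y$ to the log-odds of $o$ and preserves the relative weights of the other outcomes. Under the prior, the log-odds is independent of those weights, and its log-density is $\eta_0$-Lipschitz, where $\eta_0=\sum_o\eta_o$. **A tilt by $y$ therefore changes prior probabilities by a factor of at most $e^{\eta_0|y|}$.**

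### 2.2 THE ALGORITHM

Like **BOSS**, our algorithm plans in an MDP merged from many models. It keeps only the actions that are optimal in some plausible model, and among these it maximizes an exploration bonus. The bonus decays as the inverse of a count, as in Kolter and Ng (2009) and Ménard et al. (2021). Its coefficient is large for parameters that are likely to decide a tie.

Fix an internal accuracy $\xi\in(0,1]$ and a confidence level $\delta$. For a large constant $c$, set
$$\iota=c\ln\frac{2SAH}{\xi\delta},\quad \bar C=\iota^2C,\quad \bar M=\frac{\iota^2S}{C},\quad \lambda=\min\Big\{\frac1{2H},\sqrt{\frac{P\xi}{S+P}}\Big\}.$$

**Classification.** Let $A_0=\min\{A,\lceil\iota\rceil\}$, and let $c_\eta$ bound the prior density of the first-outcome probability. Put
$$\sigma_0=\frac1{2c_\eta}\Big(\frac{\delta}{32\bar C^2}\Big)^{1/A_0},\qquad B=A_0\lceil8\iota/\sigma_0^2\rceil.$$
The first $B$ visits to a state cycle through the first $A_0$ actions, after which the state is *classified*. It joins the first group whose founder's empirical first-outcome frequencies, over these visits, are all within $\sigma_0/2$ of its own. If there is none, it founds a group. When $\alpha=\infty$, we set $B=0$ and start with singleton groups.

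A clustering is *admissible* if it agrees with the groups on the classified states and has no cluster larger than $\bar M$. Let $\Pi$ be the posterior conditioned on admissibility.

**Bonuses.** The *fragility* $X(m)$ of a parameter of $m$ is the sum of $V^*_{\tilde m}(s)-V^{\pi_m}_{\tilde m}(s)$ over all states $s$ and the $2N$ models $\tilde m$ obtained by tilting that parameter by $\pm\lambda$.

A *cell* $z$ consists of the pairs with a given group and action $a$. In an admissible model, they share a parameter $\theta_z$, with fragility $X_z$. Let $n_z$ count the cell's observations, and let $\hat\theta_z$ be the Dirichlet posterior mean given those observations alone. Set
$$R_z=\frac1\lambda+\frac{\mathbb E_\Pi X_z/\lambda+\lambda}{\xi}+B\bar M\,\mathbb I(a\le A_0),\qquad b_z=\min\Big\{1,\frac{R_z}{n_z+1}\Big\}.$$
Each pair at an unclassified state is a cell of its own, with $b_z=1$. Write $b(x)$ for the bonus of the cell containing $x$.

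Since $X_z\le2NSH$, there is a fixed $n^*$, polynomial in $S,A,H,1/\xi,1/\delta$, such that $n_z\ge n^*$ implies $b_z\le\xi$. We call a classified cell with $n_z\ge n^*$ *saturated*.

**Plausible models.** Let $\mu_m(y|s)$ and $\mu_m(y|x)$ be the discounted occupancies of pair $y$ when $\pi_m$ is followed in $m$ from state $s$ or from pair $x=(s,a)$. Let $v_m(y)\in[0,H]^N$ have entries $\gamma J(\cdot|y,o)V_m^*$. The vector
$$d_z(x;m)=\sum_{y\in z}\big(\mu_m(y|x)-\mu_m(y|s)\big)\,v_m(y)$$
is the gradient of $Q^{\pi_m}(x)-V^{\pi_m}(s)$ in the outcome distribution of cell $z$, with the policy held fixed.

For vectors $f_z$ indexed by classified cells, and a large constant $c'$, consider the test
$$\Big|\sum_zf_z\cdot(\theta_z-\hat\theta_z)\Big|\le c'\iota\bigg[\Big(\sum_z\frac{\mathrm{Var}_{\hat\theta_z}(f_z)}{n_z+1}\Big)^{1/2}+\sum_zb_z\|f_z\|_\infty\bigg].\tag{2}$$
The set $\mathcal M$ of *plausible* models consists of the admissible models that pass (2) for the following choices of $f$:

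- each coordinate vector in a single cell;
- $f_z=\mathbb I(b_z<1)\,\mathbb E_\Pi d_z(x;\cdot)$, for each pair $x$.

A pair $(s,a)$ is *allowed* if $a=\pi_m(s)$ for some $m\in\mathcal M$. The merged value function is $u(s)=H$ at unclassified states, and elsewhere
$$u(s)=\max_{a:\ (s,a)\text{ allowed}}\Big[b(s,a)+\gamma\sup_{m\in\mathcal M}T_m(s,a)u\Big].\tag{3}$$

**Algorithm 1 MOAT**

Repeat the following steps.

1. Recompute $\Pi,b,\mathcal M,u$ if this is the first episode, or if the last episode visited an unclassified state or a cell that was unsaturated at its start. Give up, and act arbitrarily, if there are more than $\bar C$ groups or admissibility has posterior probability below $1/2$.
2. Run an episode. At a classified state, play a maximizer of (3), then end the episode with probability $1-\gamma$. At an unclassified state, play its next scheduled action and end the episode.

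## 3 ANALYSIS

This section shows that every allowed action has a gap not much larger than $u+\xi$, and that the bonuses have a small sum. We write $\lesssim$ for an inequality up to a factor $O((H\iota)^{O(1)})$.

### 3.1 PROPERTIES OF THE PRIOR

**Lemma 3.1** *With probability at least $1-\delta/8$, there are at most $\bar C$ clusters and the true clustering is always admissible. Moreover, $B\lesssim(C^2/\delta)^{2/A}$.*

**Proof.** The case $\alpha=\infty$ is immediate. Otherwise, the number of clusters is a sum of independent indicators with mean at most $C(1+\ln S)$. The cluster of a given state has size $1+\mathrm{Binomial}(S-1,w)$, where $w\sim\mathrm{Beta}(1,\alpha)$ exceeds $2\iota/C$ with probability at most $e^{-\iota}$. Chernoff and union bounds give both size claims with failure probability $O(S2^{-\iota})$.

Given at most $\bar C$ clusters, the chance that some two have first-outcome probabilities within $\sigma_0$ on all $A_0$ actions is at most $\bar C^2(2c_\eta\sigma_0)^{A_0}=\delta/32$. By Hoeffding's inequality, all empirical frequencies have error below $\sigma_0/4$, except with probability $2SAe^{-\iota}$. Outside these events, the grouping is correct. The bound on $B$ follows from its definition. □

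**Lemma 3.2** *We have $\Pi(\mathcal M)\ge1-e^{-\iota/2}$. For $m,m'\in\mathcal M$, with parameters $\theta,\theta'$, and any function $f$ on states,*
$$|(T_m(x)-T_{m'}(x))f|\lesssim\sqrt{b(x)\,T_{m'}(x)f^2}+b(x)\|f\|_\infty.\tag{4}$$
*Also $\|\theta_z-\theta'_z\|_1\lesssim\sqrt{b_z}$, and in classified cells $\hat\theta_{z,o}\lesssim\theta'_{z,o}+b_z$.*

**Proof.** We use a Bernstein bound for Dirichlet vectors (compare Tiapkin et al., 2022). Let $\theta\sim\mathrm{Dirichlet}(np)$ for a probability vector $p$, and let $p\cdot f=0$. Write $\theta$ as a normalized vector of independent Gamma variables. Their sum has mean $n$ and is independent of $\theta$. For $|t|\,\|f\|_\infty\le n/2$, Jensen's inequality gives
$$\mathbb Ee^{t\theta\cdot f}\le\prod_o(1-tf_o/n)^{-np_o}\le e^{t^2\mathrm{Var}_p(f)/n}.$$

Given an admissible $\kappa$, the classified cells have independent Dirichlet posteriors, each of total weight at least $n_z+1$. The only observations omitted from $\hat\theta_z$ come from unclassified states. There are at most $B\bar M$ of these, and only for actions $a\le A_0$. Hence the posterior mean $p_z$ satisfies $\|p_z-\hat\theta_z\|_1\le2b_z$, and
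$$\mathrm{Var}_{p_z}(f_z)\le\mathrm{Var}_{\hat\theta_z}(f_z)+O(b_z\|f_z\|_\infty^2).$$
Since $1/(n_z+1)\le b_z$, Chernoff's method shows that each test (2) fails with probability at most $2e^{-\iota}$. There are at most $SA(N+1)$ tests.

The coordinate tests give $|\theta_{z,o}-\hat\theta_{z,o}|\lesssim\sqrt{\hat\theta_{z,o}b_z}+b_z$. Thus the square roots of $\theta_{z,o}$, $\theta'_{z,o}$ and $\hat\theta_{z,o}$ differ by $\lesssim\sqrt{b_z}$, and
$$|\theta_{z,o}-\theta'_{z,o}|\lesssim\sqrt{\theta'_{z,o}b_z}+b_z.$$
This last bound is trivial in unclassified cells. The claims follow, with Cauchy–Schwarz for (4). □

The next lemma is where the smoothness of the prior enters. Its change of variables follows the stability argument for perturbed leaders (Kalai & Vempala, 2005).

**Lemma 3.3** *(a) The sum of the fragilities of all parameters has prior expectation $O(SH^3\lambda^2)$.*

*(b) Let $\theta$ be a parameter of $m$ with fragility $X$. Let $d$ be the gradient of $Q^{\pi_m}(x)-V^{\pi_m}(s)$ in $\theta$, where $x=(s,a)$. Then*
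$$\sum_o\theta_o|d_o-\theta\cdot d|\lesssim\frac{g_m(x)+X}{\lambda}+\lambda.$$

**Proof.** Fix $\kappa$, a parameter and an outcome, and write $m^y$ for the tilted model. If a trajectory uses the parameter $n_t$ times before step $t$, its log-likelihood ratio has first and second derivatives in $y$ bounded by $n_t$. For a fixed policy and $|y|\le\lambda$, the first two derivatives of its value are therefore bounded by
$$Z=2\sum_t(\gamma e^\lambda)^t\,\mathbb En_t^2.$$
Summed over parameters, $n_t^2$ is at most $t^2$. Since $\lambda\le1/(2H)$, the numbers $Z$ sum to $O(H^3)$.

For (a), let $F_m(y)=V^{\pi_m}_{m^y}(s)$ and $y=\pm\lambda$. Optimality of $\pi_m$ gives $F_m(0)\ge F_{m^y}(-y)$, so
$$V^*_{m^y}(s)-F_m(y)\le[F_{m^y}(0)-F_{m^y}(-y)]+[F_m(0)-F_m(y)].$$
Take expectations, and change variables from $m^y$ to $m$ in the first bracket. The density ratio is $1+O(\lambda)$. The result is at most
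$$\mathbb E|2F_m(0)-F_m(y)-F_m(-y)|+O(\lambda)\,\mathbb E|F_m(0)-F_m(-y)|=O(\lambda^2\mathbb EZ).$$
Now sum over parameters, tilts and states.

For (b), let $G(y)=Q^{\pi_m}_{m^y}(x)-V^{\pi_m}_{m^y}(s)$. Then $G(0)=-g_m(x)$, $G(\pm\lambda)\le X$ and $|G''|=O(H^3)$. Taylor's theorem bounds $G'(0)=\theta_o(d_o-\theta\cdot d)$ as claimed. □

### 3.2 A SAMPLE COMPLEXITY BOUND FOR MOAT

After $n$ observations, values are uncertain to order $n^{-1/2}$, which can far exceed our bonuses. The next lemma subtracts the part of this uncertainty that all plausible policies share. It does so by potential-based shaping (Ng et al., 1999). Narang et al. (2024) exploit a related cancellation in differences between policy values.

**Lemma 3.4** *Let $U(s)=\sup_{m,m'\in\mathcal M}\big(V_m^*(s)-V_m^{\pi_{m'}}(s)\big)$. Then $U\lesssim u+\xi$.*

**Proof.** Throughout, models are plausible and $x=(s,a)$ is allowed. Hence $g_m(x)\le U(s)$ and
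$$b(x)+\gamma T_m(x)u\le u(s).\tag{5}$$
Along any allowed policy started at $s$, the expected discounted sum of bonuses is at most $u(s)$, and $\gamma^t\mathbb Eu(s_t)\le u(s)$. Truncating at $t=\lceil H\iota\rceil$ gives
$$\sum_t\gamma^t\,\mathbb E[u(s_t)+\xi]\lesssim u(s)+\xi.\tag{6}$$

*Step 1: the potential.* For models $m,m'$, with outcome distributions $\theta_y,\theta'_y$ at pair $y$, put
$$L(s)=\sum_y\mu_{m'}(y|s)\,v_{m'}(y)\cdot(\theta_y-\theta'_y),\qquad\Phi_{m,m'}=V^*_{m'}+L.$$
The Bellman equations for $V^*_{m'}$ and $\mu_{m'}$ give the exact identity
$$\begin{aligned}&r(x)+\gamma T_m(x)\Phi_{m,m'}-\Phi_{m,m'}(s)\\&\quad=-g_{m'}(x)+\sum_zd_z(x;m')\cdot(\theta_z-\theta'_z)+\gamma(T_m(x)-T_{m'}(x))L.\end{aligned}\tag{7}$$
Lemma 3.2 and Cauchy–Schwarz give $L^2\lesssim u$, and so $\|L\|_\infty\lesssim1$. By (4) and (5), the last term of (7) is $\lesssim u(s)$ in absolute value. The other two terms vanish when $a=\pi_{m'}(s)$. Summing along $\pi_{m'}$ and using (6), we get
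$$|\Phi_{m,m'}-V_m^{\pi_{m'}}|\lesssim u+\xi.\tag{8}$$

Let $\mathbb E'$ average $m'$ over $\Pi$ conditioned on $\mathcal M$. Define $\Phi_m=\mathbb E'\Phi_{m,m'}$ and the shaped reward
$$r_m(x)=r(x)+\gamma T_m(x)\Phi_m-\Phi_m(s).$$

*Step 2: shaped rewards vary little.* Put
$$\bar d_z=\mathbb E'd_z(x;m'),\qquad\bar\mu_z=\mathbb E'\sum_{y\in z}\big(\mu_{m'}(y|x)+\mu_{m'}(y|s)\big).$$
Then $\mathbb E'\|d_z\|_\infty\le H\bar\mu_z$ and $\sum_z\bar\mu_zb_z\le2u(s)$. By (7), the difference $r_{m_1}(x)-r_{m_2}(x)$ equals $\sum_z\bar d_z\cdot(\theta_{1,z}-\theta_{2,z})$, up to an error $\lesssim u(s)$.

Cells with $b_z=1$ contribute $\lesssim u(s)$. To the others we apply (2). Replacing $\mathbb E_\Pi d_z$ by $\bar d_z$ changes each side of (2) by $\lesssim\xi$, because $\Pi(\mathcal M)\ge1-e^{-\iota/2}$. Thus
$$|r_{m_1}(x)-r_{m_2}(x)|\lesssim\sqrt\Sigma+u(s)+\xi,\qquad\Sigma=\sum_{z:\,b_z<1}\frac{\mathrm{Var}_{\hat\theta_z}(\bar d_z)}{n_z+1}.$$

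Bound each variance by the second moment about $\mathbb E'[\theta'_z\cdot d_z]$. Using Lemma 3.2 for the second inequality,
$$\begin{aligned}\mathrm{Var}_{\hat\theta_z}(\bar d_z)&\le2H\bar\mu_z\,\mathbb E'\sum_o\hat\theta_{z,o}|d_{z,o}-\theta'_z\cdot d_z|\\&\lesssim\bar\mu_z\Big(\mathbb E'\sum_o\theta'_{z,o}|d_{z,o}-\theta'_z\cdot d_z|+b_z\bar\mu_z\Big).\end{aligned}$$
The vector $d_z$ differs from the gradient in Lemma 3.3(b) only through unclassified pairs that share the parameter. These have bonus one, so their average contribution is $\lesssim u(s)$. Also $\mathbb E'X_z\le2\mathbb E_\Pi X_z$. The last parenthesis is therefore
$$\lesssim\frac{U(s)+\mathbb E_\Pi X_z}{\lambda}+\lambda+u(s)\le R_z\big(U(s)+u(s)+\xi\big).$$
Since $R_z/(n_z+1)=b_z$ in these cells, $\Sigma\lesssim u(s)(U(s)+u(s)+\xi)$.

Let $K\ge1$ be the smallest number with $U\le K(u+\xi)$ at every state. We have shown that
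$$|r_{m_1}(x)-r_{m_2}(x)|\lesssim\sqrt K\,(u(s)+\xi).\tag{9}$$

*Step 3: bounding $K$.* Let $\pi$ be the optimal policy of a plausible model. Its value in $m$ under the reward $r_m$ is $Y_m^\pi=V_m^\pi-\Phi_m$. By (8), $|Y_m^\pi|\lesssim\min\{1,K(u+\xi)\}$, and so $(Y_m^\pi)^2\lesssim K(u+\xi)$. Now (4) and (5) give
$$\gamma\,|(T_{m_1}(x)-T_{m_2}(x))Y_{m_2}^\pi|\lesssim\sqrt K\,(u(s)+\xi).$$
Subtract the Bellman equations for $Y^\pi_{m_1}$ and $Y^\pi_{m_2}$, and apply this bound, (9) and (6). We obtain $|Y^\pi_{m_1}-Y^\pi_{m_2}|\lesssim\sqrt K(u+\xi)$.

Write $\pi_i=\pi_{m_i}$. Since $\pi_2$ is optimal in $m_2$,
$$V^*_{m_1}-V^{\pi_2}_{m_1}\le(Y^{\pi_1}_{m_1}-Y^{\pi_1}_{m_2})+(Y^{\pi_2}_{m_2}-Y^{\pi_2}_{m_1})\lesssim\sqrt K(u+\xi).$$
Hence $K\lesssim\sqrt K$, that is, $K\lesssim1$. □

**Theorem 3.1** *For every layout, every $\alpha$ and all $\epsilon,\delta\in(0,1)$, there is a choice of $\xi$ for which, with probability at least $1-\delta$, **MOAT** makes at most*
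$$\tilde O\bigg(\frac{H^{O(1)}}{\delta}\Big(\frac{SB}{\epsilon}+\frac{\sqrt{P(S+P)}}{\epsilon^{3/2}}\Big)\bigg)$$
*mistakes. Here $B=0$ if $\alpha=\infty$, and $B=\tilde O((C^2/\delta)^{2/A})$ otherwise.*

**Proof.** Let $\tau$ be the first time at which the algorithm gives up or computes a set $\mathcal M$ that omits $m^*$. By Doob's inequality, the posterior probability of the failure event in Lemma 3.1 ever exceeds $1/2$ with probability at most $\delta/4$. There are at most $1+SB+SAn^*$ recomputations. Lemmas 3.1 and 3.2 thus give $\Pr(\tau<\infty)\le\delta/2$.

Let $\ell=\lceil H\iota\rceil$. Before $\tau$, at a classified state with played pair $x$, (3) and (4) imply
$$u(s)-\gamma(1+1/\ell)\,T_{m^*}(x)u\lesssim b(x).$$
Unroll this inequality for $\ell$ steps, stopping at an unclassified state, where $u=Hb$. Let $b_t^\circ$ be the bonus at step $t$, or zero if its cell was saturated at the start of the episode. Let $w_t$ be the expected sum of $b^\circ$ over the next $\ell$ steps of the current episode, given the history and $m^*$. Episodes survive each classified step with probability $\gamma$, so $u(s_t)\lesssim w_t+\xi$. Lemma 3.4 yields
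$$g_{m^*}(x_t)\le\Lambda(w_t+\xi)\quad\text{for }t<\tau,\qquad\Lambda\lesssim1.\tag{10}$$
This also holds at unclassified states, where $w_t=1$.

Next, $\mathbb E\sum_{t<\tau}w_t\le\ell\,\mathbb E\sum_{t<\tau}b_t^\circ$. Unclassified states contribute at most $SB$ to the latter sum. The $i$th episode that visits a classified cell $z$ has $b_z\le R_z/i$. From its first visit to $z$, it lasts at most $H$ steps in expectation. Only $i\le n^*$ contribute, so
$$\mathbb E\sum_{t<\tau}w_t\lesssim SB+\mathbb E\sum_z\sup_{t<\tau}R_z.$$

To bound the suprema, index cells by $z=(j,a)$ with $j\le\bar C$. Let $X_z^*$ be the true fragility of the parameter used by the $j$th founder under action $a$. Set it to zero if that founder never appears or shares a cluster with an earlier one. Lemma 3.3(a) gives $\sum_z\mathbb EX_z^*\lesssim S\lambda^2$.

At each recomputation before $\tau$, we have $\mathbb E_\Pi X_z\le2\,\mathbb E[X_z^*\mid\text{history}]$. The conditional expectation is a martingale bounded by $2NSH$. Integrating Doob's inequality shows that its expected supremum is at most $\lambda^2+\mathbb EX_z^*\ln(2NSH/\lambda^2)$. Therefore
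$$\mathbb E\sum_{t<\tau}w_t\lesssim SB+\frac P\lambda+\frac{(S+P)\lambda}{\xi}\lesssim SB+\sqrt{\frac{P(S+P)}{\xi}}.$$

Choose $\xi$ with $H\Lambda\xi\le\epsilon/2$ and $\epsilon\lesssim\xi$. By (1) and (10), a mistake at $t<\tau$ requires
$$\mathbb E\Big[\Lambda\sum_{j<\tau-t}\gamma^jw_{t+j}+H\gamma^{\tau-t}\ \Big|\ \text{history},m^*\Big]>\frac\epsilon2.$$
The expected number of such mistakes is thus at most $(2/\epsilon)(H\Lambda\,\mathbb E\sum_{t<\tau}w_t+H^2)$. Markov's inequality at level $\delta/2$ finishes the proof. □

## 4 LOWER BOUNDS

A layout can force the agent to estimate a difference of two values to accuracy $\epsilon$, by making it perform a binary search. If the difference is known in advance to lie in an interval of length $\beta$, the search needs about $\beta/\epsilon$ states. We therefore want a difference that has a narrow prior range and is still expensive to estimate.

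Averaging $W$ parameters gives a range of order $W^{-1/2}$, which is not narrow enough. We obtain a range close to $W^{-1}$ by alternating averages with maxima. The effect is related to superconcentration (Chatterjee, 2014).

### 4.1 A NETWORK THAT MANUFACTURES TIES

Fix an integer $k\ge16$, and let $D=16^k$ and $\beta_j=(8/k)^j$. A *network* has layers $0,\dots,h$, each with $W=K_khk^h$ nodes, where $K_k$ is a large integer depending on $k$. Layer zero holds inputs in $[0,1]$.

Every other node has $D$ *options*. An option has an offset and $k$ children in the layer below. Its value is the offset plus the mean value of its children, and a node takes the value of its best option. Let $\Delta$ be the first node of layer $h$ minus the second.

We draw all children independently and uniformly. The offsets in layer $j$ are $\beta_j$ times independent standard Gumbel variables. The proof below uses the max-stability of this distribution, familiar from Rust (1987), and the $\ell_1$ property of expanders due to Berinde et al. (2008).

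**Lemma 4.1** *For large $h$ and any fixed input, the following hold together with probability at least $0.94$.*

*(a) Every offset has magnitude at most $\Gamma=2\ln(hWD)$.*

*(b) For every selection of one option per node, the resulting affine formula for $\Delta$ has input coefficients of $\ell_1$ norm at least $2^{-h}$.*

*(c) $|\Delta|\le9\beta_h$.*

*(d) At every node, the best option wins by more than $\beta_h/(100hW)$.*

**Proof.** Part (a) follows from the Gumbel tail and a union bound.

For (b), list the children of $t\le2k^h$ options from one layer. More than a quarter of them repeat an earlier child with probability at most $2^{kt}(kt/W)^{kt/4}$. A union bound over the at most $(eWD/t)^t$ sets of options gives
$$\big[ekD2^k(kt/W)^{k/4-1}\big]^t\le(200h)^{-t}.$$
So with probability $0.99$, no such set in any layer has that many repeats.

Take signed weights on at most $2k^h$ options, ordered by decreasing magnitude, and split each weight equally among its children. Every initial segment of options has at most a quarter of its children repeated. By summation by parts, repeats carry at most a quarter of the total absolute weight. The resulting vector on the layer below thus keeps at least $3/4-1/4=1/2$ of the $\ell_1$ norm. Apply this $h$ times, starting from the weights $(1,-1)$ at the top.

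For (c), assign to a node of layer $j$ with value $v$ the number $y=e^{v/(8\beta_j)}$. Write $\langle\cdot\rangle$ for the mean over a layer. We show by induction that $\langle y^2\rangle\le8\langle y\rangle^2$, which holds in layer zero.

Given layer $j$, the nodes of layer $j+1$ are independent. Each has value $\beta_{j+1}\ln(Z/E)$, where $E$ is a standard exponential independent of $Z$, and $Z$ sums $\prod_{\text{children}}y$ over the node's options. The normalized variable $\zeta=Z/(D\langle y\rangle^k)$ has mean one and variance at most $8^k/D=2^{-k}$.

Up to a common factor, the new numbers $y$ are $(\zeta/E)^{1/8}$. This variable has mean at least $0.9$, fourth moment at most $\sqrt\pi$, and hence second moment at most $1.4$. By Chebyshev's inequality, its layer mean is at least $1/2$ and its layer second moment is at most $2$, except with probability $O(1/W)$. The induction therefore fails with total probability $O(h/W)$.

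At the top, $\Delta/\beta_h=\ln(\zeta_1/\zeta_2)+\ln(E_2/E_1)$. With probability at least $0.99$, both $\zeta_i$ lie in $[1/2,3/2]$ and $|\ln(E_2/E_1)|\le7$. This gives (c).

For (d), handicapping one option in layer $j$ by $t$ multiplies its probability of winning by at least $e^{-t/\beta_j}$. Summing over options, the winning margin exceeds $t$ with probability at least $1-t/\beta_j$. A union bound over the $hW$ nodes gives failure probability at most $0.01$. □

### 4.2 THE HARD LAYOUTS

In this subsection, constants may also depend on $\gamma$ and $\nu$, and $\epsilon$ is small relative to them. The notation $\tilde O$ hides only powers of $\ln(1/\epsilon)$. Unspecified rewards are zero, and unused states are unreachable.

The first layout uses waiting states, as in Lattimore and Hutter (2012).

**Lemma 4.2** *For $\alpha\ge1/2$ and $S\ge5$, there is a layout on which every algorithm makes $\Omega(S/\epsilon)$ mistakes with probability $\Omega(1)$.*

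**Proof.** Chain $\lfloor(S-1)/4\rfloor$ stages, followed by an absorbing state. Each stage has a waiting state, which leads with probability $p=7\epsilon/\gam^2$ per step to a betting state, where $\gam=\gamma$. There, actions 1 and 2 win if the first outcome occurs, and all other actions lose. The winning state pays one. Both it and the losing state lead to the next stage.

Call a state's list of parameters its *type*. Types are independent draws from a distribution $F$, which is itself drawn from a Dirichlet process. Let $E_1$ contain the types for which action 1 wins with probability at least $1/3$ more than action 2, and define $E_2$ symmetrically. Both have the same prior probability $q_0>0$, and
$$\mathbb E\min_jF(E_j)\ge\mathbb E[F(E_1)F(E_2)]=\frac{q_0^2\alpha}{1+\alpha}\ge\frac{q_0^2}3.$$

Consider a waiting step $t$, and let $\tau$ be the time of the next bet. Condition on $F$, the history, and the types of all other states. The betting state's type still has law $F$. The numbers $e_j=\mathbb E[\gamma^{\tau-t}\mathbb I(a_\tau\ne j)]$ do not depend on that type, and $e_1+e_2\ge\gamma p$. So for some $j$, every type in $E_j$ makes (1) at least $\gamma^2p/6>\epsilon$.

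Count mistakes only among the first $\lceil1/p\rceil$ steps at each waiting state. This count is $O(S/\epsilon)$ surely and $\Omega(S/\epsilon)$ in expectation, which proves the claim. □

**Lemma 4.3** *Let $\nu\in(0,1/2)$, $k=\lceil e^{24/\nu}\rceil$ and $\gamma^{4k}\ge1/2$. Put $Q=\min\{S,P\}$ and $\omega=\sqrt{Q/(S\epsilon)}$. Suppose $S\ge1/\epsilon$ and $\omega\ge\epsilon^{-\nu}$. There is a layout on which every algorithm, even one that is told $\kappa$, makes at least $\sqrt{SQ}/\epsilon^{3/2-\nu}$ mistakes with probability at least $1/8$.*

**Proof.** Let $h$ be the largest integer with $k^h\le\epsilon^{\nu/4}\omega$. Then
$$h\to\infty\ \text{ as }\epsilon\to0,\qquad k^{2h}\le\epsilon^{-1+\nu/2},\qquad16^h\le\epsilon^{-\nu/8}.$$
The start state, or *root*, moves uniformly to one of $G=\lfloor\epsilon^{\nu/2}Q/(2\omega)\rfloor$ blocks. This number is large, since $Q/\omega=\omega S\epsilon\ge\epsilon^{-\nu}$. Each block contains a network and a search tree.

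*Inputs.* An input node moves uniformly to one of its own $\ell=\Theta(\ln W)$ leaf states. At a leaf, one designated action wins if the first outcome occurs, and all other actions lose. The winning state pays $1/(2\Gamma)$. Both it and the losing state return to the root. Outcomes at all other states are observed but do not affect transitions. Up to a common affine map, an input's value is the mean first-outcome probability of its leaves.

Call a parameter *private* to an input if it is used by designated actions at that input's leaves and at no other leaves. If $\alpha<\ell$, give all leaves distinct designated actions, so that all their parameters are private. Otherwise, give the leaves of each input a common action, and use each action for at most $\alpha$ leaves. Either scheme accommodates $Q/(4\ell)$ leaves, which exceeds the $G\ell W=\tilde O(\epsilon^{3\nu/4}Q)$ that we need.

In the second case, restrict the CRP to the leaves with one action, and seat a given input's leaves last. Each of them opens a new cluster with conditional probability at least $1/2$. So in both cases, with probability $0.99$, every input of a given block has a private parameter whose first-outcome probability lies in $[1/4,3/4]$.

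*Networks.* Implement each node as a deterministic binary decision tree of depth $4k$, with surplus actions duplicating action 2. Put $\sigma_j=\gamma^{4kj+2}/(2\Gamma)$. In layer $j$, the last decision selects an option, pays $1/2$ plus $\gamma\sigma_{j-1}$ times its offset, and moves uniformly to a child. By induction, optimal values in layer $j$ equal $\sigma_j$ times the network values, plus a common constant. Note that $\sigma_h\ge\gamma^22^{-h}/(2\Gamma)$.

Call a model *good* for a block if it has the private parameters just described and satisfies Lemma 4.1(c,d). By averaging, we can fix each network so that Lemma 4.1(a,b) hold and the model is good for it with probability at least $0.9$.

*Search trees.* Let $q=1/(2\lceil\log_2(20/\epsilon)\rceil)$. Take $L=\Theta(\ln^2(1/\epsilon))$ large enough to bound the length of every *cycle* from the root to itself. Put
$$\epsilon'=10^4L\epsilon,\qquad\rho=\frac{2\epsilon'}{q\gamma\sigma_h}.$$
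A block is entered at the top of a complete binary tree, which bisects $[-10\beta_h,10\beta_h]$ into intervals of length at most $\rho$.

At a tree node with threshold $t$, action 1 pays $1/2$ and declares $\Delta>t$. Action 2 and its duplicates pay $1/2+q\gamma\sigma_ht$ and declare $\Delta<t$. With probability $q$, action $i$ enters the $i$th top node of the network. Otherwise it enters a chain of $\lceil H\ln(H/\epsilon)\rceil$ states that leads to the declared half of the tree. A completed search returns to the root, and its *estimate* is the midpoint of its final interval.

The chains make the continuation negligible, so
$$|Q^*(s,1)-Q^*(s,2)-q\gamma\sigma_h(\Delta-t)|\le\epsilon.$$
If $|\Delta|\le10\beta_h$, a completed search with error at least $2\rho$ must therefore contain an action with gap at least $\epsilon'$. Each search completes with probability at least $1/2$, whatever the agent does.

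A block has $\tilde O(k^h+\beta_h/\epsilon)\le\epsilon^{-\nu/2}/(\omega\epsilon)$ states. All the blocks together use at most $Q/(2\omega^2\epsilon)=S/2$.

*Pairing models.* Fix a block $j$, and let $\lambda=32\ell2^h\rho=\tilde O(4^h\epsilon)$. Given a model $m$ that is good for this block, take the affine formula for $\Delta$ determined by its best options. For each input, tilt all its private parameters at the first outcome, by $\lambda$ times the sign of the input's coefficient. Call the result $\phi(m)$.

Every option value moves by at most $\lambda$. Since $\lambda hW/\beta_h=\tilde O(\epsilon k^{2h})=o(1)$, Lemma 4.1(d) shows that the best options are unchanged. The signs can thus be recovered from $\phi(m)$, so $\phi$ is injective. It changes prior probabilities by a factor of at most $e^{\eta_0\lambda\ell W}\le2$.

Every input with a nonzero coefficient moves by at least $\lambda/(8\ell)$ in that coefficient's direction. By Lemma 4.1(b),
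$$\Delta(\phi(m))-\Delta(m)\ge4\rho.$$
Both values lie in $[-10\beta_h,10\beta_h]$.

*Counting mistakes.* Observe the first $n=\lfloor G/(10\lambda^2L)\rfloor$ cycles. Let $N_j$ count the observations, made at any state, of parameters private to inputs of block $j$. Then $\sum_jN_j\le nL$. A tilt by $\lambda$ has Kullback–Leibler divergence at most $\lambda^2/8$ per observation. By the chain rule and Pinsker's inequality, the laws of these cycles under $m$ and $\phi(m)$ are within $\lambda\sqrt{\mathbb E_mN_j}/4$ in total variation.

Say that block $j$ *fails* if $|\Delta|\le10\beta_h$ and at least $n/(8G)$ of its estimates have error at least $2\rho$. Since $n/G\to\infty$, the block completes at least $n/(4G)$ searches with probability $0.99$. Each estimate is at least $2\rho$ from one of $\Delta(m)$ and $\Delta(\phi(m))$. Hence
$$\Pr\nolimits_m(j\text{ fails})+\Pr\nolimits_{\phi(m)}(j\text{ fails})\ge0.99-\lambda\sqrt{\mathbb E_mN_j}/4.$$
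Integrate over good $m$, change variables in the second term, and average over $j$. Jensen's inequality gives
$$\frac3G\sum_j\Pr(j\text{ fails})\ge0.891-\frac\lambda4\sqrt{\frac{nL}G}>\frac34.$$

With probability at least $1/7$, at least $G/8$ blocks therefore fail. In that case, at least $n/64$ steps have gap at least $\epsilon'$.

By (1), a step that is not a mistake has such a gap with conditional probability at most $\epsilon/\epsilon'$. The expected number of non-mistakes with such a gap is thus at most $n/10^4$, and it reaches $n/128$ with probability at most $0.013$. So with probability at least $1/8$, there are at least $n/128$ mistakes. For small $\epsilon$, our choices of $G$ and $\lambda$ give
$$\frac n{128}\ge\frac{\epsilon^{\nu}Q}{\omega\epsilon^2}=\frac{\sqrt{SQ}}{\epsilon^{3/2-\nu}}.\qquad\square$$

**Theorem 4.1** *For every $\nu\in(0,1/2)$, there is $\gamma_0<1$ with the following property. Fix $\gamma\in[\gamma_0,1)$. For all sufficiently small $\epsilon$, all $S\ge1/\epsilon$, $A\ge2$ and $\alpha\in[1/2,\infty]$, there is a layout on which every algorithm makes*
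$$\Omega\bigg(\frac S\epsilon+\frac{\sqrt{S\min\{S,P\}}}{\epsilon^{3/2-\nu}}\bigg)$$
*mistakes with probability at least a positive constant depending only on $\eta$.*

**Proof.** The ratio of the second term to the first is $\omega\epsilon^\nu$. Use Lemma 4.3 if this ratio is at least one, and Lemma 4.2 otherwise. □

## 5 THE VALUE OF STATE CLUSTERS

Fix a small constant $\delta$ and a discount as in Theorem 4.1. Let $S\ge1/\epsilon$, $\alpha\ge1/2$ and $P=\tilde O(S)$. Suppose also that $\alpha$ is constant, or $\alpha=\infty$, or $A\ge\ln S$, so that $B$ is at most polylogarithmic. Theorems 3.1 and 4.1 then agree up to logarithms and the factor $\epsilon^{-\nu}$. Table 1 lists the resulting rates.

Table 1: Optimal sample complexity on the hardest layout

| Prior | Mistakes |
|---|---|
| Independent Dirichlet, polylogarithmic $A$ | $S/\epsilon^{3/2}$ |
| Cluster, about $C$ clusters | $S/\epsilon+\sqrt{SCA}/\epsilon^{3/2}$ |
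| Cluster, constant $\alpha$ and $A$ | $S/\epsilon$ |

For polylogarithmic $A$, clustering shrinks the number of parameters by a factor $S/C$. It shrinks the sample complexity only by
$$\min\big\{\sqrt{S/C},\ 1/\sqrt\epsilon\big\}.$$
The gain does grow with sharing, as Asmuth et al. expected. It grows as a square root, and it stops growing once the cost $S/\epsilon$ of classifying states dominates. Before that point, even revealing the clusters to the agent would not improve the rate, by Lemma 4.3.

## 6 CONCLUSIONS

We identified the limit to which the guarantee for **BOSS** can be improved under Dirichlet and clustering priors. Smoothness lowers the accuracy exponent from the minimax value $2$ to $3/2$. Ties created by planning prevent any further reduction that holds for all discounts.

Several questions remain. Our bounds do not match when there are many more parameters than states, or when there are many clusters and very few actions. The exponent may be smaller for small discounts, or when the next state is a deterministic function of the state and outcome alone. It would also be useful to implement **MOAT** efficiently from posterior samples.
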